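# Beyond the square-root law in duplicate-free populations of spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** How closely can a duplicate-free Spiking Neural Network (SNN) follow the Recurrent Neural Network (RNN) with the same weights and input? For $N$ linear-nonlinear-Poisson neurons with $p$-dimensional activity, Schmutz, Brea and Gerstner found a mean distance of order $\sqrt\alpha$, where $\alpha=p/N$. For $\log N\ll p\ll N$, we construct duplicate-free networks in which feedback and strong input to a vanishing fraction of the neurons reduce the distance, averaged over all neurons, to $\mathcal O(\alpha^{2/3})$. With a fixed fraction, the neurons without external input reach $\mathcal O(\alpha)$. Both exponents are optimal over all weights and inputs, among networks with participation ratio of order $p$, signals of order one, and firing rates bounded below. The input matters: with the original white-noise input and transfer function, no connectivity transmits signals of order one with a distance below order $\sqrt\alpha$.

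---

Much of theoretical neuroscience replaces spike trains by firing rates. The classical justification is that every neuron has many duplicates, whose spike noise averages out. Schmutz, Brea and Gerstner [1] showed that duplicates are dispensable: an SNN can approach an RNN of the same size while all pairwise correlations vanish. This leaves a quantitative problem. For a given number of neurons and a given level of correlations, how small can the error of the rate description be?

We use the model of [1], with time in units of the membrane time constant. Neuron $j$ emits a spike train $S_j$ with instantaneous rate $\phi(h_j)$. The SNN and the RNN obey

$$\dot h_i=-h_i+\sum_{j=1}^N J_{ij}S_j+I_i(t),\tag{1}$$

$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j)+I_i(t),\tag{2}$$

with $J_{ii}=0$ and $h(0)=x(0)$. The transfer function is $L$-Lipschitz and strictly increasing, and $0<\phi\le1$, which excludes temporal averaging. The choice in [1] is the sigmoid $\frac12(\tanh(x-2)+1)$. The 'rec' neurons $\mathcal R=\{i>N/2\}$ receive no external input.

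Write $\langle\cdot\rangle$ for the average over time and spike noise. We consider the distances

$$\Delta^{\rm rec}=\Big\langle\frac2N\sum_{i\in\mathcal R}|h_i-x_i|\Big\rangle,\qquad \Delta_q=\Big\langle\frac1N\sum_{i=1}^N|h_i-x_i|^q\Big\rangle^{1/q},\quad 1\le q\le2.\tag{3}$$

The first is the distance of [1], and $\Delta_1$ is the same distance taken over the whole network.

Let $\sigma_i$ and $C_{ij}$ be the standard deviations and correlations, over time, of the RNN potentials. A sequence of networks is *duplicate-free* if $\max_{i\ne j}|C_{ij}|\to0$. To compare different architectures, we use the inverse mean squared correlation, or participation ratio [2],

$$D=\frac{(N/2)^2}{\sum_{i,j\in\mathcal R}C_{ij}^2}.\tag{4}$$

Two mechanisms are known to reduce spike noise:

(i) *Averaging over many weak synapses*: This underlies the classical mean-field limits [3,4] and the construction of [1]. There, the weights are built from $p$ random patterns, and the correlations are approximately of order $1/\sqrt p$, so that $D\approx p$. A neuron's incoming weights have $\ell^2$ norm of order $\sqrt\alpha$. The law $\Delta^{\rm rec}=\mathcal O(\sqrt\alpha)$ is proved in [1] for a feedforward model and observed numerically in the recurrent one.

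(ii) *Cancellation by negative feedback*: Inhibition suppresses population fluctuations [5]. In predictive coding networks, strong feedback gives readout errors below $1/\sqrt N$ [6]. Poisson versions appear in [7], and a mean-field theory for noisy rate units in [8]. These works place the whole population inside the feedback loop and measure the error of a low-dimensional readout.

Mechanism (ii) does not by itself make a network rate-based, since a neuron can only correct an error that is present in its own potential. In this letter, we determine how much it can add to mechanism (i). First (I), we confine the feedback to a small population and beat the square-root law. Second (II), we prove a matching lower bound for networks with sustained activity. Third (III), we show that the gain requires an input different from that of [1].

*(I) A few feedback neurons improve the exponent.*— We split the neurons $i\le N/2$ into $M=fN$ feedback neurons $\mathcal F$ and the remaining encoders $\mathcal E$. Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^p$, and put $\delta=\alpha/\sqrt f$. For $j\neq i$, set

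$$J_{ij}=\begin{cases}w_j\,\xi_i\cdot\xi_j&i\in\mathcal R,\\ -w_j\,\xi_i\cdot\xi_j/\delta&i\in\mathcal F,\\ 0&i\in\mathcal E,\end{cases}\qquad w_j=\begin{cases}0&j\in\mathcal R,\\ 1/\sqrt{MN}&j\in\mathcal F,\\ 1/N&j\in\mathcal E.\end{cases}\tag{5}$$

The signal is

$$u(t)=\sqrt{2/p}\,(\cos\omega_1t,\sin\omega_1t,\dots,\cos\omega_{p/2}t,\sin\omega_{p/2}t),$$

with rationally independent frequencies in $[1,2]$. As in predictive coding [6], the input balances the noise-free recurrent drive:

$$I_i=\xi_i\cdot(\dot u+u)-\sum_jJ_{ij}\phi(\xi_j\cdot u),\qquad i\le N/2.\tag{6}$$

Suppose that $p\ge K_0\log N$ and $K_0\alpha\le f\le1/4$, for a constant $K_0$. For suitable patterns, all the $\sigma_i$ are of order one, $D$ is of order $p$, and every pair of distinct neurons has correlation $\mathcal O(\sqrt{\log N/p})$. Moreover,

$$\Delta^{\rm rec}=\mathcal O\big(\alpha/\sqrt f\big),\qquad \Delta_q=\mathcal O\big(f^{1/q}+\alpha/\sqrt f\big)\tag{7}$$

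(proofs in the Supplemental Material, SM Secs. II and III).

Intuitively, the noise needs a time $\delta^2/\alpha=p/M$ to produce an error $\delta$. In that time the feedback neurons emit about one corrective spike per dimension. Their own potentials pay for this with errors of order one.

A fixed $f$ gives $\Delta^{\rm rec}=\mathcal O(\alpha)$, and $f\asymp\alpha^{2/3}$ gives $\Delta_1=\mathcal O(\alpha^{2/3})$. For the scaling $p=N^{1/3}$ used in [1], the whole network then converges at rate $N^{-4/9}$ instead of $N^{-1/3}$. The incoming weights of each 'rec' neuron still have $\ell^2$ norm at least $\sqrt{\alpha/8}$, so this norm no longer determines the error.

*(II) With sustained activity, no network does better.*— Call a network *$\nu$-active* if, more than half of the time, at most $D/32$ neurons fire at a rate below $\nu$. This holds automatically if $\phi\ge\nu$. Let

$$\Gamma=\Big\langle\frac1N\sum_{j=1}^N\big(\phi(h_j)-\phi(x_j)\big)^2\Big\rangle^{1/2}$$

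be the mismatch of the firing rates, and suppose that $\sigma_i\ge\sigma_0$ on $\mathcal R$. For arbitrary weights and inputs, every $\nu$-active network with $D\ge32$ satisfies

$$\frac{\Delta^{\rm rec}}{\sigma_0}\Big(\Gamma+\frac{\Delta^{\rm rec}}{\sigma_0}\Big)\ge c\,\nu^3\,\frac DN,\tag{8}$$

where $c>0$ is an absolute constant (proof in SM Sec. IV). No assumption on stability, rank or the size of the weights is needed.

The heuristic behind (8) is as follows. In a time $\theta$, spike noise has size $\sqrt\theta$ in each of $N$ directions. Changes of the rates can cancel it in only about $\theta N\Gamma^2$ of them. In the other directions the weights must be small, and they then transmit a signal of at most $\Delta^{\rm rec}/(\theta\Gamma)$. Taking $\theta\approx\Delta^{\rm rec}/\Gamma$ confines the signal to about $N\Delta^{\rm rec}\Gamma$ dimensions. The proof has to make this work for mean absolute errors and for jumps of any size.

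Suppose that $\inf\phi>0$. Minimize over all weights and inputs for which $D$ is of order $p$ and the $\sigma_i$ are of order one. For $\log N\ll p\ll N$, (7) and (8) give

$$\inf\Delta^{\rm rec}\asymp\alpha,\qquad \inf\Delta_q\asymp\alpha^{2/(2+q)}\quad(1\le q\le2).\tag{9}$$

The exponent $1/2$ is therefore optimal for $q=2$, and for no smaller $q$.

The sigmoid of [1] has infimum zero. Our networks are then $\nu$-active with $\nu=\alpha^{o(1)}$, and (9) holds in this class up to factors $\alpha^{o(1)}$. Some condition on the activity is necessary (SM Sec. IV).

*(III) White-noise input enforces the square-root law.*— In [1], the input is $I_i=\sigma\,\xi_i\cdot\dot B/\sqrt p$ for $i\le N/2$, where $B$ is a $p$-dimensional Brownian motion. Keep this input, the Gaussian patterns and the sigmoid, but let $J$ be arbitrary. For $p\le N$ and typical patterns, every 'rec' neuron satisfies, at every time,

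$$\mathbb E|h_i(t)-x_i(t)|\ge\frac1{16}\min\Big(1,\frac{\sqrt\alpha}{8\sigma}\Big)\,\mathbb E\big|x_i(t)-\operatorname{median}x_i(t)\big|\tag{10}$$

(proof in SM Sec. V). The proof combines Gaussian isoperimetry with a familiar idea: recurrent connections cannot freely increase the information that spikes carry about an input [9,10].

Relation (8) belongs with the known limits on noise suppression in reaction networks [11,12], where making one component quiet makes another noisy. What is new here, to our knowledge, is a sharp dependence on dimension that holds for all connectivities, together with the exponent $2/3$. Our construction uses instantaneous synapses, as does [1], and it needs a strong input, of order $1/\delta$, to the feedback neurons. Within this model, the networks closest to their rate description on average contain a small population that is far from it.

---

# Supplemental Material

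## I. Conventions

The integers $N$ and $p$ are even. Except in Sec. V, the input is a fixed path whose leaky integral is continuous. This includes realizations of white noise, and makes $x$ deterministic. We assume that the time averages defining $\sigma_i$ and $C_{ij}$ exist on $\mathcal R$, and we set

$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EX(t)\,dt.$$

**Definition 1.** For $0<\nu\le1$, a network is *$\nu$-active* if

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb P\big(\#\{j:\phi(h_j(t))<\nu\}\le D/32\big)\,dt>\frac12 .$$

Let $Z_j$ count the spikes of neuron $j$, and put

$$\bar S_j(t)=\int_0^te^{s-t}dZ_j(s),\qquad r_j(t)=\int_0^te^{s-t}\phi(x_j(s))\,ds,\qquad y=\bar S-r.$$

Subtracting (2) from (1) gives

$$h-x=Jy,\qquad dy=-y\,dt+dZ-\phi(x)\,dt,\qquad y(0)=0.\tag{S1}$$

We have $0\le r_j\le1$, and $\bar S_j$ is dominated by a filtered Poisson process of unit rate. Hence all moments of $y$ are bounded in time, and $\mathbb Ey_j^2\le5/2$. This justifies our uses of Dynkin's formula.

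We use three standard facts [13,14].

- **(F1)** An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\ell^2}$.
- **(F2)** A standard Gaussian $k\times p$ matrix has operator norm above $\sqrt k+\sqrt p+t$ with probability at most $2e^{-t^2/2}$.
- **(F3)** The unit sphere of $\mathbb R^p$ has an $\eta$-net of at most $(1+2/\eta)^p$ points.

The Euclidean norm is $|\cdot|$. The positive constants $c$ and $K$ may change from line to line.

## II. Cancellation of spike noise by feedback

In Secs. II and III, constants depend only on $\phi$. We assume

$$p\ge K_0\log N,\qquad K_0\,p\le M\le N/4,\tag{S2}$$

with $K_0$ sufficiently large. The network is (5)–(6), started from $x_i(0)=\xi_i\cdot u(0)$ for $i\le N/2$ and from $0$ on $\mathcal R$. Since $w_j=0$ on $\mathcal R$, the solution of (2) is

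$$x_i=\xi_i\cdot u\quad(i\le N/2),\qquad x_i=\xi_i\cdot\kappa\quad(i\in\mathcal R),$$

where

$$\dot\kappa=-\kappa+m(u),\qquad\kappa(0)=0,\qquad m(u)=\sum_jw_j\,\xi_j\,\phi(\xi_j\cdot u).$$

Note that $|u|=1$, $\ \frac14\le\sum_jw_j\le1$, and $\sum_jw_j^2\le 3/(2N)$.

**Lemma 1.** *With probability at least $0.99$, the following hold for all $i$, all $v\in\mathbb R^p$ and each group $\mathcal G\in\{\mathcal E,\mathcal F,\mathcal R\}$:*

$$\frac p2\le|\xi_i|^2\le2p,\qquad\sum_{j\in\mathcal G}(\xi_j\cdot v)^2\le4|\mathcal G||v|^2,\qquad\sum_{j\in\mathcal F}|\xi_j\cdot v|\ge\frac M2|v|.\tag{S3}$$

*Proof.* The first two bounds follow from (F1), (F2) and (S2), since each group has at least $M$ neurons.

For a fixed unit vector $v$, the third sum has mean $\sqrt{2/\pi}\,M$ and is $\sqrt M$-Lipschitz in the patterns. By (F1) and (F3), it exceeds $0.7M$ at all points of a $\frac1{10}$-net, except with probability $2\cdot21^pe^{-cM}$. By the second bound, the sum is $2M$-Lipschitz in $v$, so it exceeds $0.5M$ on the whole sphere. ∎

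**Theorem 1.** *If (S2) and (S3) hold, then for $1\le q\le2$,*

$$\Delta^{\rm rec}\le K\delta,\qquad\Gamma\le K\sqrt f,\qquad\Delta_q\le K(f^{1/q}+\delta).$$

*Proof.* Define

$$\zeta=\frac1\delta\sum_jw_j\xi_jy_j,\qquad s_l=\frac{|\xi_l|^2}{p}\,y_l,\qquad\Lambda=\frac Mp.$$

On $\mathcal F$ we have $w_l/\delta=1/p$. By (S1),

$$h_i-x_i=\begin{cases}\delta\,\xi_i\cdot\zeta&i\in\mathcal R,\\-\xi_i\cdot\zeta+s_i&i\in\mathcal F,\\0&i\in\mathcal E.\end{cases}\tag{S4}$$

The term $s_i$ accounts for $J_{ii}=0$, and $\mathbb Es_i^2\le10$. Furthermore,

$$d\zeta=(-\zeta+Q)\,dt+\sum_j\frac{w_j}{\delta}\xi_j\big(dZ_j-\phi(h_j)dt\big),\qquad Q=\frac1p\sum_{l\in\mathcal F}\xi_l\big[\phi(h_l)-\phi(x_l)\big].$$

Each jump vector $w_j\xi_j/\delta$ has length at most $\sqrt{2/p}\le1$. The squared lengths sum to at most $3p/(N\delta^2)=3\Lambda$.

**Step 1: the feedback is restoring.** Let $c_0\in(0,1]$ be the minimum of $|\phi(x\pm1)-\phi(x)|$ over $|x|\le16$ and both signs. For all real $t,s,x$,

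$$t\,[\phi(x-t+s)-\phi(x)]\le-c_0|t|\,\mathbf 1_{|x|\le16}+2(1+|s|).$$

Indeed, if $|t|\ge1+|s|$, the displacement $s-t$ has modulus at least one and sign opposite to $t$. Otherwise, the left side is at most $|t|\le2(1+|s|)-c_0|t|$.

By (S3), at most $M/64$ feedback neurons have $|x_l|>16$. By Cauchy–Schwarz, they contribute at most $M|\zeta|/4$ to $\sum_{\mathcal F}|\xi_l\cdot\zeta|$. The others therefore contribute at least $M|\zeta|/4$. Summing the inequality with $t=\xi_l\cdot\zeta$ gives

$$\zeta\cdot Q\le-\frac{c_0}4\Lambda|\zeta|+2\Lambda(1+Y),\qquad Y=\frac1M\sum_{l\in\mathcal F}|s_l|,\tag{S5}$$

where $\mathbb EY^2\le10$.

**Step 2: a Lyapunov function.** The function $V(\zeta)=(1+|\zeta|^2)^{3/2}$ has gradient $3\sqrt{1+|\zeta|^2}\,\zeta$, and its Hessian has norm at most $6\sqrt{1+|\zeta|^2}$. By (S5) and Taylor's formula for the jumps, the drift of $V(\zeta)$ is at most

$$\Lambda\Big[-\frac{3c_0}4|\zeta|^2+K(1+|\zeta|)(1+Y)\Big]\le\Lambda\Big[-\frac{c_0}2|\zeta|^2+K(1+Y^2)\Big].$$

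Since $V\ge0$, averaging over time gives $\langle|\zeta|^2\rangle\le K$.

By (S3) and (S4), the mean squared error is thus at most $K\delta^2$ on $\mathcal R$, at most $K$ on $\mathcal F$, and zero on $\mathcal E$. The theorem follows from Jensen's inequality and $\delta\le\sqrt f$. ∎

For $i\in\mathcal R$, (S3) and Cauchy–Schwarz also give $\sum_jJ_{ij}^2\ge|\xi_i|^2/(4N)\ge\alpha/8$, as stated in the main text.

## III. Correlations and activity of the feedback network

**Theorem 2.** *Assume (S2). With probability at least $1/2$, (S3) holds and*

$$c\le\sigma_i\le K\ \text{ for all }i,\qquad\max_{i\ne j}|C_{ij}|\le K\sqrt{\frac{\log N}p},\qquad cp\le D\le p.$$

*On the same event, the network is $\nu$-active with $\nu=\phi\big(-K\sqrt{\log(1/\alpha)}\big)$.*

*Proof.* **Step 1: the covariance of $\kappa$.** Up to a decaying term, $\kappa(t)=\int_0^\infty e^{-s}m(u(t-s))\,ds$. This is a continuous function of the $p/2$ phases of $u$. By Weyl's equidistribution theorem, time averages exist and equal averages over uniform phases. The signal $u$ has mean zero and covariance $I/p$. Let $\Sigma_\kappa$ be the covariance of $\kappa$.

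The bounds (S3) for $\mathcal E$ and $\mathcal F$ give $\|\sum_jw_j\xi_j\xi_j^{\mathsf T}\|\le4$. Hence $|m|\le2$, and $m$ is $4L$-Lipschitz. For a unit vector $b$, the function $b\cdot\kappa$ is therefore $4L\sqrt{2/p}$-Lipschitz in the phases. The Poincaré inequality on the torus, $\operatorname{Var}F\le\mathbb E|\nabla F|^2$, yields

$$\|\Sigma_\kappa\|\le32L^2/p.\tag{S6}$$

Put $g=\mathbb E[z\phi(z)]\sum_jw_j\ge c$, where $z$ is standard normal. For a fixed unit vector $u$, averaging over the patterns gives

$$\mathbb E\,m(u)=gu,\qquad\mathbb E|m(u)-gu|^2\le3\alpha/2.$$

By Markov's inequality, the time average of $|m(u)-gu|^2$ is at most $15\alpha$ with probability at least $0.9$.

Leaky integration does not increase mean squares. The leaky integral of $u$ has mean zero and mean square at least $1/5$. As $\alpha\le1/(4K_0)$, we get

$$\sqrt{\operatorname{tr}\Sigma_\kappa}\ge g/\sqrt5-\sqrt{15\alpha}\ge c.$$

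**Step 2: correlations.** For $i\le N/2$, we have $\sigma_i^2=|\xi_i|^2/p\in[\frac12,2]$. For $i\in\mathcal R$, the pattern $\xi_i$ is independent of $\kappa$, and $\sigma_i=|\Sigma_\kappa^{1/2}\xi_i|$. By Step 1 and (F1), all these $\sigma_i$ lie in $[c,K]$, except with probability $Ne^{-cp}$.

Take $i\ne j$, ordered so that $i\in\mathcal R$ if either index is in $\mathcal R$. Then

$$C_{ij}=\xi_i\cdot v_{ij}/\sigma_i,$$

where $v_{ij}$ is the covariance of $x_j/\sigma_j$ with $\kappa$ if $i\in\mathcal R$, and with $u$ otherwise. In both cases $v_{ij}$ does not depend on $\xi_i$, and $|v_{ij}|^2\le K/p$ by (S6) and Cauchy–Schwarz. So $\xi_i\cdot v_{ij}$ is conditionally Gaussian with variance at most $K/p$.

A union bound gives the claim on $\max|C_{ij}|$, except with probability $1/N$. Markov's inequality gives $1/D\le2/N+K/p$, except with probability $0.1$. Thus $D\ge c_1p$ for a constant $c_1>0$. The correlation matrix on $\mathcal R$ has rank at most $p$, so $D\le p$.

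**Step 3: activity.** Let $k=\lceil c_1p/96\rceil$. Apply (F2) with $t=2\sqrt{k\log(eN/k)}$ to every set of $k$ patterns. Except with probability $2(eN/k)^{-k}$, all these submatrices have squared norm at most $Kk\log(1/\alpha)$. For every $v$, fewer than $k$ indices then satisfy

$$|\xi_i\cdot v|>K|v|\sqrt{\log(1/\alpha)}.$$

By (S4) and $s_i\ge-2$, we have $h_i\ge\xi_i\cdot v-2$, where $v$ is $u$ on $\mathcal E$, $u-\zeta$ on $\mathcal F$, and $\kappa+\delta\zeta$ on $\mathcal R$. Since $|\kappa|\le2$ and $\langle|\zeta|^2\rangle\le K$, these three vectors are bounded by a constant for at least three quarters of the time. At such times, at most $3(k-1)\le D/32$ neurons fire at a rate below $\nu$.

The failure probabilities sum to less than $1/2$. ∎

For the sigmoid of [1], Theorem 2 gives $\nu\ge e^{-K\sqrt{\log(1/\alpha)}}=\alpha^{o(1)}$.

**Remark (linear inputs).** The bounds of Theorem 1 do not require the nonlinear term in (6). Suppose that $M\ge Kp\log(1/\alpha)$, and give the feedback neurons the input $\xi_l\cdot(\dot u+u+gu/\delta)$ instead.

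For fixed unit vectors $b$ and $u$, the variable $b\cdot(m(u)-gu)$ is centred and sub-Gaussian with variance parameter $K/N$. Taking a $\frac12$-net in $b$ and an $\alpha$-net in $u$ gives, with high probability,

$$\sup_{|u|=1}|m(u)-gu|\le K\sqrt{\alpha\log(1/\alpha)}.$$

Redefine $\zeta=\delta^{-1}\big(\sum_jw_j\xi_j\bar S_j-g\int_0^te^{s-t}u(s)\,ds\big)$ and $s_l=|\xi_l|^2\bar S_l/p$, and replace $x_l$ by $\xi_l\cdot u$ in $Q$. The equation for $\zeta$ gains the drift $(m(u)-gu)/\delta$. Its size is at most $K\sqrt{\Lambda\log(1/\alpha)}\le c_0\Lambda/8$, which (S5) absorbs. Hence $\langle|\zeta|^2\rangle\le K$ again.

The same computation without jumps applies to the RNN, and the triangle inequality gives the bounds of Theorem 1. We do not claim Theorem 2 for this variant.

## IV. Lower bound for arbitrary weights and inputs

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let the weights, and the inputs to the neurons $i\le N/2$, be arbitrary. If the network is $\nu$-active, $D\ge32$, and $\sigma_i\ge\sigma_0>0$ on $\mathcal R$, then (8) holds.*

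The proof applies Dynkin's formula to a Moreau envelope [15] of the Huber loss [16], with weights chosen by a fixed-point argument. This shows that the weights onto most 'rec' neurons have a special structure, which in turn limits $D$.

*Proof.* Put $n=N/2$, and let $W$ be the $n\times N$ matrix $(J_{ij}/\sigma_i)_{i\in\mathcal R}$. Write $\|z\|=n^{-1}\sum_i|z_i|$ and $d=\phi(h)-\phi(x)$, so that $|d_j|\le1$. Fix any $\delta>\Delta^{\rm rec}/\sigma_0$, and define

$$\varepsilon=\Gamma+\frac{K_1\delta}\nu,\qquad\theta=\frac{K_1\delta}{\nu\varepsilon}\le1.$$

The absolute constant $K_1$ is chosen in Step 4. The constants $K$ below are absolute and do not depend on it.

It suffices to prove $\delta(\Gamma+\delta)\ge c\nu^3D/N$. If $\varepsilon>2$, then $\delta\ge\nu/K_1$, and this is immediate because $D\le N$. So we assume $\varepsilon\le2$.

Let $\mathbb E_T$ denote the average over spike noise and over a uniform time in $[0,T]$. Fix $T$ so large that

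$$\mathbb E_T\|Wy\|\le\delta,\qquad\mathbb E_T|d|^2\le N\varepsilon^2,\qquad\mathbb E\|Wy(T)\|\le\delta T,$$

and that the event in Definition 1 has averaged probability at least $1/2$.

**Step 1: the test function.** Set $a=6400\,\delta$. Let $\psi(t)=t^2/(2a)$ for $|t|\le a$, and $\psi(t)=|t|-a/2$ otherwise. Put $\Psi(z)=n^{-1}\sum_i\psi(z_i)$. For positive weights $\mu_1,\dots,\mu_N$, write $|v|_\mu^2=\sum_j\mu_jv_j^2$, and define

$$\Phi(y)=\min_{v\in\mathbb R^N}\big\{\Psi(W(y+v))+|v|_\mu^2\big\}.$$

The minimizer $v(y)$ is unique and continuous in $(y,\mu)$. With $z(y)=W(y+v(y))$, the function $\Phi$ is $C^1$, and

$$\nabla\Phi(y)=W^{\mathsf T}\nabla\Psi(z(y))=-2\big(\mu_jv_j(y)\big)_j.\tag{S7}$$

Using $|\psi'|\le1$ and $|v(y)|_\mu^2\le\Phi(y)$, we obtain

$$0\le\Phi(y)\le\|Wy\|,\qquad|y\cdot\nabla\Phi|\le\|Wy\|,\qquad|d\cdot\nabla\Phi|\le2|d|_\mu\|Wy\|^{1/2}.\tag{S8}$$

Let $\mathbf e_j$ be the $j$-th unit vector. Consider the second-order effect of one spike,

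$$R_j(y)=\Phi(y+\mathbf e_j)-\Phi(y)-\partial_j\Phi(y).$$

Put $\mathbf a_j=v(y+\mathbf e_j)-v(y)$ and $\mathbf c_j=W(\mathbf e_j+\mathbf a_j)$, with entries $c_{ij}$. Expanding the square and using (S7), with $z=z(y)$,

$$R_j(y)=|\mathbf a_j|_\mu^2+\Psi(z+\mathbf c_j)-\Psi(z)-\nabla\Psi(z)\cdot\mathbf c_j.$$

By convexity, each row contributes a nonnegative amount to the last three terms. If $|z_i|\le a/2$, then $\psi''=1/a$ within distance $a/2$ of $z_i$. Taylor's formula therefore gives

$$R_j(y)\ge|\mathbf a_j|_\mu^2+\frac1{4n}\sum_{i:\,|z_i|\le a/2}\min\Big(\frac{c_{ij}^2}a,\,|c_{ij}|\Big).\tag{S9}$$

**Step 2: self-consistent weights.** Let $b_j(\mu)=\mathbb E_T[\phi(h_j)R_j(y)]\ge0$. By (S1), the drift of $\Phi(y(t))$ is

$$-y\cdot\nabla\Phi+d\cdot\nabla\Phi+\sum_j\phi(h_j)R_j(y).$$

Dynkin's formula, (S8) and Cauchy–Schwarz give

$$\sum_jb_j(\mu)\le2\delta+2\sqrt{\delta\,\mathbb E_T|d|_\mu^2}.$$

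For $\beta$ in the simplex $\{\beta_j\ge0,\ \sum_j\beta_j\le9\delta/\theta\}$, choose

$$\mu_j=\mu_0+\frac{\beta_j}\theta,\qquad\mu_0=\frac\delta{\theta^2N\varepsilon^2}.$$

Then $\mathbb E_T|d|_\mu^2\le10\delta/\theta^2$, so $\sum_jb_j(\mu)\le(2+2\sqrt{10})\delta/\theta\le9\delta/\theta$.

Thus $\beta\mapsto b(\mu)$ maps the simplex into itself. It is continuous by dominated convergence, since $0\le R_j\le2\|W\mathbf e_j\|$. By Brouwer's theorem it has a fixed point, which we use from now on. There $\mu_j\ge b_j/\theta$, and hence

$$\sum_jb_j\le\frac{9\delta}\theta,\qquad\sum_j\frac{b_j^2}{\mu_j}\le9\delta.\tag{S10}$$

**Step 3: the structure of $W$.** Draw two independent samples $(y,h)$ and $(y',h')$ under $\mathbb E_T$. Put $X_j=\phi(h_j)R_j(y)$ and $X_j'=\phi(h_j')R_j(y')$, so that $\mathbb EX_jX_j'=b_j^2$. By (S10) and Markov's inequality, with probability at least $0.8$,

$$\|Wy\|,\ \|Wy'\|\le100\delta,\qquad\sum_jX_j\le\frac{100\delta}\theta,\qquad\sum_j\frac{X_jX_j'}{\mu_j}\le100\delta.$$

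Both samples satisfy the event of Definition 1 with probability at least $1/4$. We can therefore fix a pair with all these properties.

Let $\mathcal X$ be the set of neurons whose rate is below $\nu$ in at least one sample. Then $|\mathcal X|\le D/16$.

Let $\mathcal I$ be the set of rows with $|z_i(y)|\le a/2$ and $|z_i(y')|\le a/2$. A row with $|z_i|>a/2$ has $\psi(z_i)\ge800\delta$, whereas $\Psi(z)\le100\delta$ in both samples. Hence $|\mathcal I|\ge3n/4$.

For each $j\notin\mathcal X$, take $\mathbf a_j$ and $\mathbf c_j$ from the sample in which $R_j$ is smaller. Call that smaller value $R_j^*$. Since $R_j^*\le\min(X_j,X_j')/\nu$,

$$\sum_{j\notin\mathcal X}R_j^*\le\frac{100\delta}{\nu\theta},\qquad\sum_{j\notin\mathcal X}\frac{(R_j^*)^2}{\mu_j}\le\frac{100\delta}{\nu^2}.$$

Let $A$ be the $N\times N$ matrix with columns $\mathbf a_j$. Split the matrix $(c_{ij})_{i\in\mathcal I}$ as $G+H$, where $G$ keeps the entries of modulus at most $a$ and $H$ keeps the others. In $A$, $G$ and $H$, set the columns $j\in\mathcal X$ to zero. Writing $W_{\mathcal I}$ for the rows of $W$ in $\mathcal I$, we have

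$$W_{\mathcal I}(I+A)v=(G+H)v\qquad\text{whenever $v$ vanishes on }\mathcal X.\tag{S11}$$

Put $\eta_j=n^{-1}\sum_{i\in\mathcal I}|H_{ij}|$. Let $A_{l\cdot}$ be row $l$ of $A$, and let $\|\cdot\|_F$ be the Frobenius norm. By (S9), $\eta_j\le4R_j^*$ for $j\notin\mathcal X$, and

$$\sum_l\mu_l|A_{l\cdot}|^2\le\frac{K\delta}{\nu\theta},\qquad\frac{\|G\|_F^2}n\le\frac{K\delta^2}{\nu\theta},\qquad\sum_j\eta_j\le\frac{K\delta}{\nu\theta},\qquad\sum_j\frac{\eta_j^2}{\mu_j}\le\frac{K\delta}{\nu^2}.\tag{S12}$$

Using $\mu_l\ge\mu_0$ for the first bound below, and Cauchy–Schwarz for the second,

$$\|A\|_F^2\le\frac{K\theta N\varepsilon^2}\nu,\qquad\sum_l\eta_l|A_{l\cdot}|\le\frac{K\delta}{\nu^{3/2}\sqrt\theta}.\tag{S13}$$

**Step 4: the dimension of the signal.** Let $\Sigma$ be a subsequential limit of the empirical covariance matrices of $r(t)\in[0,1]^N$. Then $\Sigma_{jj}\le1$. The 'rec' neurons have no external input, so $W\Sigma W^{\mathsf T}=C^{\rm rec}$, their correlation matrix. Let $\rho$ be an auxiliary centred Gaussian vector with covariance $\Sigma$.

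At most $4\|A\|_F^2$ singular values of $A$ exceed $1/2$. Let $U$ be the space of vectors that vanish on $\mathcal X$ and are orthogonal to the corresponding right singular vectors. On $U$ we have $|(I+A)v|\ge|v|/2$.

Put $k=\lceil\theta N\varepsilon^2/\nu\rceil$. Let $V$ be spanned by the orthogonal complement of $(I+A)U$ and by the $k$ leading eigenvectors of $\Sigma$ (all of them if $k\ge N$). By (S13),

$$\dim V\le1+\frac D{16}+\frac{K\theta N\varepsilon^2}\nu.\tag{S14}$$

Let $\rho_1$ be the conditional expectation of $\rho$ given its orthogonal projection on $V$, and put $\rho_2=\rho-\rho_1$. These two vectors are independent, so their covariances sum to $\Sigma$. The covariance of $\rho_1$ has rank at most $\dim V$, and $\rho_2\in V^\perp$ almost surely.

It follows that every coordinate of $\rho_2$ has variance at most one. Since $\rho_2$ is orthogonal to the $k$ leading eigenvectors and $\operatorname{tr}\Sigma\le N$,

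$$\|\operatorname{Cov}\rho_2\|\le\frac Nk\le\frac\nu{\theta\varepsilon^2}.$$

Since $\rho_2\in(I+A)U$, we can write $\rho_2=(I+A)v$ with $v\in U$. The linear map $\rho_2\mapsto v$ has norm at most two, so $\|\operatorname{Cov}v\|\le4\nu/(\theta\varepsilon^2)$. By (S11),

$$W_{\mathcal I}\,\rho_2=H\rho_2+Gv-HAv.$$

Let $s_i$ be the standard deviation of $(W\rho_2)_i$. The triangle inequality, (S12), (S13) and $\varepsilon\le2$ give

$$\frac1n\sum_{i\in\mathcal I}s_i\le\sum_j\eta_j+\frac{2\sqrt\nu}{\varepsilon\sqrt\theta}\Big(\frac{\|G\|_F}{\sqrt n}+\sum_l\eta_l|A_{l\cdot}|\Big)\le\frac{K\delta}{\nu\theta\varepsilon}=\frac K{K_1}.$$

Choose $K_1$ so that the right side is at most $1/8$. Then at most $n/4$ rows in $\mathcal I$ have $s_i>1/2$, so at least $n/2$ rows have $s_i\le1/2$.

The matrix $C'=\operatorname{Cov}(W\rho_1)$ has diagonal entries $1-s_i^2$, so $\operatorname{tr}C'\ge3n/8$. Its rank is at most $\dim V$, and $0\preceq C'\preceq C^{\rm rec}$. Therefore

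$$\frac{n^2}D=\operatorname{tr}\big[(C^{\rm rec})^2\big]\ge\operatorname{tr}\big[(C')^2\big]\ge\frac{(3n/8)^2}{\dim V},$$

and $D\le8\dim V$. With (S14) and $D\ge32$, this gives

$$\frac D4\le\frac{K\theta N\varepsilon^2}\nu=\frac{KK_1N\delta\varepsilon}{\nu^2}\le\frac{K'N\,\delta(\Gamma+\delta)}{\nu^3},$$

with $K'$ absolute. Letting $\delta$ decrease to $\Delta^{\rm rec}/\sigma_0$ completes the proof. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, there is $c>0$, depending only on $L$ and $\sigma_0$, such that for $1\le q\le2$,*

$$\Delta^{\rm rec}\ge c\,\frac{\nu^3D}N,\qquad\Delta_q\ge c\Big(\frac{\nu^3D}N\Big)^{2/(2+q)}.$$

*If $\inf\phi>0$ and $\log N\ll p\ll N$, the duplicate-free networks of Theorems 1 and 2 attain each bound, with $D\asymp p$, up to a constant depending on $\phi$.*

*Proof.* The first bound follows from (8) and $\Gamma\le1$.

For the second, we may assume $\Delta_q\le1$. Since $|d_j|\le1$, we have $d_j^2\le L^q|h_j-x_j|^q$, so $\Gamma\le(L\Delta_q)^{q/2}$. Also $\Delta^{\rm rec}\le2\Delta_q$. The left side of (8) is thus at most a constant times $\Delta_q^{1+q/2}$.

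To attain the two bounds, take $M=\lfloor N/4\rfloor$ and $M=\lceil K_0N\alpha^{2q/(2+q)}\rceil$, respectively. ∎

Theorem 1 also gives $\Delta^{\rm rec}(\Gamma+\Delta^{\rm rec})\le K\alpha$ for every admissible $f$. For $\inf\phi>0$, the relation (8) is therefore sharp over the whole range $K_0\alpha\le f\le1/4$.

**Remark (the activity condition is needed).** Suppose that $\inf\phi=0$, and fix $N$. Connect each neuron $j\le N/2$ only to neuron $j+N/2$, with weight $\eta^{-1/2}$. Drive it with period $1/\eta$, so that its rate is of order one for about one time unit per period and at most $\eta$ otherwise. Space the pulses of different neurons evenly over the period.

As $\eta\to0$, the 'rec' potentials keep variances of order one and become uncorrelated, so $D\to N/2$. Yet $\langle|y_j|\rangle=\mathcal O(\eta)$, so $\Delta_1=\mathcal O(\sqrt\eta)\to0$.

## V. White-noise input

In this section, expectations also run over the input.

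**Theorem 4.** *Let $\log\phi$ be $L'$-Lipschitz. Let $I_j=\sigma\,\xi_j\cdot\dot B/\sqrt p$ for $j\le N/2$, where the matrix with rows $\xi_j$ is fixed and has operator norm at most $2\sqrt N$. For any deterministic weights and initial condition, any $i\in\mathcal R$ and any $t>0$,*

$$\mathbb E|h_i(t)-x_i(t)|\ge\frac\ell{16}\,\mathbb E\big|x_i(t)-\operatorname{median}x_i(t)\big|,\qquad\ell=\min\Big(1,\frac{\sqrt\alpha}{4L'\sigma}\Big).$$

The sigmoid of [1] has $L'=2$. By (F2), Gaussian patterns satisfy the norm bound with high probability when $p\le N$. This gives (10).

*Proof.* Let $P_B$ be the law of the spike trains on $[0,t]$ given the input path $B$. For a path $v$ with $v(0)=0$, write $\|v\|_H^2=\int_0^t|\dot v|^2$.

For a fixed spike history, replacing $B$ by $B+v$ shifts the potentials by deterministic functions $U_j$ that do not depend on $J$. Leaky integration is a contraction in $L^2$, so

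$$\sum_j\int_0^tU_j^2\le\frac{4\sigma^2}\alpha\|v\|_H^2.$$

By the likelihood formula for point processes [17], the relative entropy of $P_B$ with respect to $P_{B+v}$ is

$$\mathbb E_{P_B}\sum_j\int_0^t\Big(\lambda_j\log\frac{\lambda_j}{\lambda_j'}-\lambda_j+\lambda_j'\Big),$$

where $\lambda_j$ and $\lambda_j'$ are the two intensities. As both are at most one, the integrand is at most $\frac12\log^2(\lambda_j/\lambda_j')\le\frac12L'^2U_j^2$. Pinsker's inequality bounds the total variation distance by $L'\sigma\|v\|_H/\sqrt\alpha$. This is at most $1/4$ when $\|v\|_H\le\ell$.

Fix a level $z$. For $i\in\mathcal R$, the potential $h_i(t)$ is a function of the spikes alone. Hence $G(B)=P_B(h_i(t)>z)$ changes by at most $1/4$ under such shifts. Neither of the sets $\mathcal A=\{G\le\frac14\}$ and $\mathcal A'=\{G\ge\frac34\}$ can therefore be reached from the other.

Let $F$ be the standard normal distribution function. Borell's inequality [18] states that enlarging a set of Wiener measure $F(s)$ by all shifts with $\|v\|_H\le\ell$ gives measure at least $F(s+\ell)$. For $s\le0$ and $\ell\le1$, we have $F(s+\ell)-F(s)\ge\ell F(s)/3$. Applying this to the smaller of the two sets gives

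$$\mathbb P\big(\tfrac14<G<\tfrac34\big)\ge\frac\ell3\min\big(\mathbb P(\mathcal A),\mathbb P(\mathcal A')\big).$$

Let $\pi_z$ be the probability that exactly one of $h_i(t)$ and $x_i(t)$ exceeds $z$. Since $x_i(t)$ is determined by $B$, the left side above is at most $4\pi_z$. For the same reason,

$$\mathbb P(\mathcal A)\ge\mathbb P(x_i(t)\le z)-4\pi_z,\qquad\mathbb P(\mathcal A')\ge\mathbb P(x_i(t)>z)-4\pi_z.$$

Combining these bounds yields

$$\pi_z\ge\frac\ell{16}\min\big(\mathbb P(x_i(t)\le z),\,\mathbb P(x_i(t)>z)\big).$$

Integrating over $z\in\mathbb R$ proves the theorem. ∎
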